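# Lower Bounds for Learning Lifted Action Models From Traces of the Sliding-Tile Puzzle

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a sliding-tile puzzle with $N$ cells, described by rows and columns, whose states record where each tile is and where it belongs. No action mentions where a tile belongs. We show that this information nevertheless defeats SYNTH, the algorithm of Jansen, Gösgens, and Geffner for learning stratified STRIPS+ models, and every learner that shares its soundness guarantee.

First, no finite set of traces makes SYNTH return an equivalent domain, contrary to its published correctness theorem, and no other learner converges on all stratified domains. Second, when the blank is encoded as a tile and the board size is fixed, SYNTH is a lookup table: outside an $O(N^{-1/2})$ fraction of the states, it allows an action exactly where the action was observed. In this encoding, every sound learner needs $\Omega(N!)$ random steps to allow an action in a constant fraction of the states, which is optimal. Third, with or without a blank tile, $2^{\Omega(N)}$ random steps are needed even if soundness is required only for hidden domains with at most $N^3$ implicit arguments per action.

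The bounds use no complexity assumptions. The statements about SYNTH concern its specification without its filter for constant expressions. We prove a weaker form of memorization when the filter is on.

## 1 Introduction

Lifted action models are worth learning because a few observed transitions reveal what an action does in states that were never visited. In STRIPS, this depends on traces that name every object an action involves. Jansen, Gösgens, and Geffner (2025), henceforth JGG, remove this requirement. In their language, STRIPS+, an argument can be left implicit when the precondition identifies it, as in "the tile above the blank".

Their algorithm, SYNTH, collects all expressions that denote a unique object whenever the action is observed. It then makes every literal that always held of these objects a precondition. This makes SYNTH *sound*: the learned model never allows an action that the hidden model forbids. JGG also state that a suitable finite set of traces yields a model equivalent to the hidden one (their Theorem 2). In their experiments, 1,000 steps suffice for the $5\times5$ puzzle, and the surplus expressions found in other domains are few and harmless.

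We ask how far these results extend. In the puzzle of JGG, no predicate tells the tiles apart. In a physical puzzle, each tile shows where it belongs, which we record with a static predicate $goal$. The dynamics are unchanged, but new expressions become available, such as "the tile in the blank's column and in the row where the moved tile belongs". These can be nested without limit. We prove that conjunctions of such expressions can separate any set of observed states from almost every other state.

For boards with $N=w^2$ cells, the consequences are as follows.

1. **Convergence.** SYNTH is wrong on every finite set of traces, and no learner converges on all stratified domains (Theorem 2).
2. **Memorization.** If the blank is a tile, sound learners need $\Omega(N!)$ random steps, as many as a lookup table (Theorem 3). From $m$ typical states, SYNTH builds at least $N^m$ implicit arguments (Theorem 4).
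3. **Small hidden domains.** With or without a blank tile, $2^{\Omega(N)}$ random steps are needed even when soundness is required only for actions with at most $N^3$ implicit arguments (Theorem 6).

SYNTH is taken here without its filter for constant expressions, which is treated in Theorem 5. The bounds for general learners hold whatever their running time or output language.

We next discuss related work, recall STRIPS+ and SYNTH, and define the learning task. We then construct the memorizing preconditions, derive the lower bounds, and turn to hidden domains of polynomial size.

## 2 Related Work

**Learning action models.** With all arguments observed, lifted STRIPS models can be learned soundly from a number of traces that is independent of the number of objects (Juba, Le, and Stern 2021). Our bounds show that this fails in STRIPS+ for one fixed domain. Gösgens, Jansen, and Geffner (2026) restate the convergence guarantee of SYNTH and extend the algorithm to hidden predicates. The extension uses an iteration bound and a different notion of equivalence, and we make no claim about it.

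**Fitting queries and clauses.** The closest result is due to ten Cate, Funk, Jung, and Lutz (2023), who show that most-specific fitting conjunctive queries can need exponentially many examples to generalize. They build a distribution for this purpose from homomorphism dualities, and their queries need not have unique witnesses. Here every named variable must be uniquely determined, the data are random walks in a standard benchmark, and the bound is tight.

Most-specific fitting queries are known to be direct products, of possibly exponential size (ten Cate, Dalmau, Funk, and Lutz 2023). Our construction uses a determined part of this product. Stratified preconditions are also close to determinate clauses, for which Kietz (1993) and Cohen (1993) give computational lower bounds over families of growing targets.

**Techniques.** The argument against convergence follows Gold (1967) and Angluin (1980). Lemma 5 has the form of Jónsson's lemma (1967), but does not assume congruence distributivity. It combines a counting argument with the term condition of commutator theory (Freese and McKenzie 1987). The idea that random operations preserve few relations goes back to Murskiĭ (1975). Section 7 uses the merging of pairs familiar from synchronizing automata, and the method of disjoint witnesses of Bollobás (1988).

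## 3 Background: STRIPS+ and SYNTH

A STRIPS+ action has explicit arguments, which appear in the traces, and implicit arguments $z_1,\dots,z_k$, which do not. Except in Section 6.4, our actions have no explicit arguments.

A precondition is a conjunction of literals over the arguments and over anonymous variables, written $\_$. Each anonymous variable occurs once. It is existential in a positive literal and universal in a negative one. The action is *allowed* in a state if its precondition has a solution there. As in JGG, uniqueness of solutions is required only in the legal states of the domain.

**Definition 1.** A precondition is *stratified* if it can be written $Q_1\wedge\dots\wedge Q_k$, where $Q_i$ mentions no $z_j$ with $j>i$, so that in every legal state satisfying the precondition, each prefix $Q_1\wedge\dots\wedge Q_i$ has exactly one solution for $z_1,\dots,z_i$.

The *sample* of an action is the set $E=\{s_1,\dots,s_m\}$ of states in which the traces apply it. The *denotation* of a variable is the tuple of its values in these states. We use two properties of the output of SYNTH.

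- **(S1) Maximality.** Suppose that a conjunction of literals over the output variables and one new variable has exactly one solution for the new variable in each $s_i$. Then these solutions form the denotation of an output variable. Distinct output variables have distinct denotations.
- **(S2) Preconditions.** The learned precondition consists of all literals over the output variables that hold in every $s_i$.

Actions that do not occur in the traces are never allowed. The next lemma restates the completeness and soundness arguments of JGG.

**Lemma 1.** *If a stratified precondition $\phi$ holds throughout $E$, then each variable of $\phi$ has the denotation of an output variable, and the learned precondition implies $\phi$.*

*Proof.* Apply (S1) to $Q_1,\dots,Q_k$ in turn, to map each $z_i$ to an output variable with the same denotation. By (S2), this map sends every literal of $\phi$ to a literal of the learned precondition. ∎

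## 4 The Learning Task

### 4.1 The Puzzle

A board of side $w\ge2$ has a set $X$ of columns and a set $Y$ of rows. Both are numbered $1,\dots,w$, with successor relations $nextcol$ and $nextrow$. There are $N=w^2$ cells.

**The domain $D$.** There are $N$ tiles. Each of $at(t,p,r)$ and $goal(t,p,r)$ is a bijection between tiles $t$ and cells $(p,r)$. The predicate $blank(t)$ marks the tile with goal $(w,w)$. The action $up$ has the stratified precondition

$$blank(z_1)\wedge at(z_1,z_2,\_)\wedge at(z_1,z_2,z_3)\wedge nextrow(z_4,z_3)\wedge at(z_5,z_2,z_4).$$

Its effects exchange the cells of $z_1$ and the *moved tile* $z_5$. The other three actions are symmetric.

**The domain $D^\circ$.** There is no blank tile, and $blank(p,r)$ marks the empty cell. The precondition of $up$ is

$$blank(z_2,\_)\wedge blank(z_2,z_3)\wedge nextrow(z_4,z_3)\wedge at(z_5,z_2,z_4).$$

This is the puzzle with separate coordinates used by JGG, with $goal$ added.

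In both domains we name tiles by their goal cells. A state is then a permutation $\pi$ of $X\times Y$, where $\pi(e)$ is the goal of the tile in cell $e$, and the blank's cell goes to $(w,w)$. All $N!$ permutations are legal states.

### 4.2 Sound Learners

**Definition 2.** A *restriction* of $D$ or $D^\circ$ is a stratified domain obtained by adding zero or more literals and implicit arguments to the precondition of one action. Effects and legal states stay the same.

*Random traces* are generated for a fixed side $w$ and fixed trace lengths that sum to $L$. Each trace starts in an independent uniform state, and each step chooses uniformly among the allowed actions. The puzzle allows at least two actions in every state, so restrictions have no dead ends.

**Definition 3.** A learner, possibly randomized, is *$\delta$-sound* for a class of domains if, whenever a domain in the class forbids an action in a state, the model learned from random traces of that domain allows it there with probability at most $\delta$. The *coverage* of an action is the expected fraction of the states of side $w$ in which the learned model allows it.

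A correct model of the puzzle has coverage $1-1/w$. By Lemma 1, SYNTH is $0$-sound for all stratified domains.

**Lemma 2.** *Let a restriction forbid action $a$ in state $\pi$, and agree with the puzzle on all states of side $w$ outside a set $B$. Suppose that a learner is $\delta$-sound for this restriction. Then, on random traces of the puzzle,*

$$\Pr[\text{the model allows }a\text{ in }\pi]\le\delta+\Pr[\text{some step is taken from a state in }B].$$

*Proof.* Run both domains, and the learner, on the same random choices. The outputs coincide unless a step is taken from a state in $B$. ∎

## 5 Preconditions That Memorize

We proceed in three steps. We identify a class containing almost all states, show that a state in this class cannot be simulated by a combination of different states, and turn this fact into a precondition.

### 5.1 Generic States

A *rectangle* is a set $A\times B$ with $A\subseteq X$ and $B\subseteq Y$, not necessarily contiguous.

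**Definition 4.** A state $\pi$ is *generic* if the following conditions hold.

- **(G1)** $\pi$ maps no rectangle with between $2$ and $N-1$ cells onto itself.
- **(G2)** If $\pi$ permutes the blocks $A\times B$ formed by a partition of $X$ and a partition of $Y$, then there is one block or all blocks are single cells.
- **(G3)** For any two columns $p\ne q$, there is a row $r$ such that $\pi(p,r)$ and $\pi(q,r)$ share neither coordinate. The same holds with rows and columns exchanged.
- **(G4)** Some row holds two tiles with the same goal column.

**Lemma 3.** *All but an $O(1/w)$ fraction of the states of side $w$ are generic. For $w=5$, more than 30% are generic.*

*Proof.* We bound the probability that each condition fails for a uniform $\pi$.

(G1) The expected number of invariant $i\times j$ rectangles is $\binom wi\binom wj/\binom N{ij}$. By symmetry take $i\le j$, so that $1\le i<w$ and $j\ge2$. Choosing $j$ rows and $i$ cells in each shows that $\binom N{ij}\ge\binom wj\binom wi^j$. The expectation is therefore at most $w^{1-j}$, and the total is at most $2\sum_{j\ge2}jw^{1-j}=O(1/w)$.

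(G2) Suppose that (G1) holds and some partitions violate (G2). The union of the largest blocks is an invariant rectangle with at least two cells, so it is the whole board. Hence all blocks have the same size $d$, with $2\le d\le N/2$. The number of partitions of $N$ cells into blocks of size $d$ is

$$\prod_{j=2}^{N/d}\binom{jd-1}{d-1}\ge2^{(d-1)(N/d-1)}\ge2^{N/4}.$$

A uniform $\pi$ maps a given such partition to a uniform one. There are at most $w^{2w}$ pairs of partitions of $X$ and $Y$, so this case has probability at most $w^{2w}2^{-N/4}$.

(G3) Fix two columns and reveal their images in three rows, one row at a time. In each row, the two images share a coordinate with conditional probability at most $2(w-1)/(N-5)$. Summing over the $w(w-1)$ pairs of columns or rows gives $O(w^2\cdot w^{-3})$.

(G4) The goal columns in the first row are all distinct with probability $w!\,w^w(N-w)!/N!\le w!/(w-1)^w=2^{-\Omega(w)}$.

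For $w=5$, the expectations in (G1) sum to less than $0.40$. Using all five rows, (G3) fails with probability at most $20\cdot8^5/(24\cdot22\cdot20\cdot18\cdot16)<0.22$. The probability in (G4) is below $0.06$. Finally, (G1) and (G3) imply (G2): since $5$ is prime, nontrivial blocks of equal size would be the rows or the columns, which (G3) excludes. ∎

The exceptional fraction $O(1/w)$ at most doubles within the half of the states reachable in one instance.

### 5.2 Closed Pairs

Let $\pi_0,\dots,\pi_m$ be states on boards $X_i\times Y_i$. For a tuple of columns $u\in\prod X_i$ and a tuple of rows $v\in\prod Y_i$, define $\Pi(u,v)=(u',v')$ by $(u'_i,v'_i)=\pi_i(u_i,v_i)$.

**Definition 5.** A pair of nonempty sets $U\subseteq\prod X_i$ and $V\subseteq\prod Y_i$ is *closed* if $\Pi(U\times V)\subseteq U\times V$. A set $J\subseteq\{1,\dots,m\}$ *determines* index $0$ if $u_0$ is a function of $u_J$ on $U$, and $v_0$ is a function of $v_J$ on $V$.

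Subscripts denote projections. As $\Pi$ is injective, it permutes $U\times V$ when the pair is closed. Projections of closed pairs are closed.

In the next two lemmas, $(U,V)$ is closed, $\pi_0$ is generic of side $w$, and $U_0\times V_0$ is its whole board. The other states need not be generic. The first lemma says that a set of indices either determines index $0$ or does not constrain it at all.

**Lemma 4.** *If $J$ does not determine $0$, then $U_{\{0\}\cup J}=X_0\times U_J$ and $V_{\{0\}\cup J}=Y_0\times V_J$.*

*Proof.* Define the nonempty sets $A_p=\{u_J:u\in U,\ u_0=p\}$ and $B_r=\{v_J:v\in V,\ v_0=r\}$. For a cell $e=(p,r)$, let $R_e=A_p\times B_r$. The projection on $\{0\}\cup J$ is closed, so $\Pi_J$ maps $R_e$ onto $R_{\pi_0(e)}$. Since $\Pi_J$ is injective, the quantity

$$K(e,e')=\frac{|R_e\cap R_{e'}|}{\sqrt{|R_e|\,|R_{e'}|}}$$

satisfies $K(\pi_0(e),\pi_0(e'))=K(e,e')$. It also factors as

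$$K((p,r),(q,r'))=K_X(p,q)\,K_Y(r,r'),$$

where $K_X$ and $K_Y$ are the same ratios for the sets $A_p$ and $B_r$. These ratios lie in $[0,1]$, and equal $1$ exactly when the two sets are equal.

The classes of the relation $K=1$ are thus the blocks of a product partition, and $\pi_0$ permutes them. If there is one block, then all $A_p$ are equal and all $B_r$ are equal, which is the conclusion.

Otherwise, by (G2), all off-diagonal values of $K_X$ and $K_Y$ are below $1$. Let $\lambda$ be the largest of them, say $\lambda=K_X(p,q)$. For the row $r$ given by (G3),

$$\lambda=K((p,r),(q,r))=K(\pi_0(p,r),\pi_0(q,r))\le\lambda^2.$$

Hence $\lambda=0$. The sets $A_p$ are then pairwise disjoint, and so are the sets $B_r$. This means that $J$ determines $0$. ∎

Call two states $\pi,\pi'$ *similar* if $\pi\circ(\alpha\times\beta)=(\alpha\times\beta)\circ\pi'$ for some bijections $\alpha$ of the columns and $\beta$ of the rows. A state is similar to at most $(w!)^2$ states.

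**Lemma 5.** *Suppose that $\{1,\dots,m\}$ determines $0$ and that all boards have side at most $w$. Then there are an index $i\ge1$ and bijections $\alpha:X_i\to X_0$ and $\beta:Y_i\to Y_0$ such that $u_0=\alpha(u_i)$ on $U$ and $v_0=\beta(v_i)$ on $V$. These bijections make $\pi_0$ similar to $\pi_i$.*

*Proof.* Let $I$ be a minimal set that determines $0$. It is nonempty because $w\ge2$. Write $u_0=h(u_I)$ and $v_0=g(v_I)$.

Fix $i\in I$ and $u\in U_I$. By Lemma 4 for $I\setminus\{i\}$, the members of $U_I$ that agree with $u$ outside $i$ take all $w$ values under $h$. There are at most $|X_i|\le w$ such members. Therefore $|X_i|=w$, every change of coordinate $i$ stays in $U_I$, and $h$ is bijective in coordinate $i$ when the others are fixed. The same holds for $V_I$ and $g$.

Let $f(p,r)$ be the column of $\pi_0(p,r)$, and let $F(u,v)$ be the column part of $\Pi_I(u,v)$. Closure gives

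$$h(F(u,v))=f(h(u),g(v)),\tag{1}$$

and likewise for rows. By (G4) and (G3), there are columns $p\ne q$ and rows $r,r'$ with

$$f(p,r)=f(q,r),\qquad f(p,r')\ne f(q,r').$$

Suppose that $I$ contains two indices $i\ne j$. Choose $u,u'\in U_I$ differing only at $i$, with $h(u)=p$ and $h(u')=q$. Choose $v,v'\in V_I$ differing only at $j$, with $g(v)=r$ and $g(v')=r'$.

The tuples $F(u,v)$ and $F(u',v)$ agree outside $i$. By (1) they have the same image under $h$, so they also agree at $i$. Since $v'_i=v_i$, the tuples $F(u,v')$ and $F(u',v')$ agree at $i$ too. They agree elsewhere because $u$ and $u'$ do. Now (1) gives $f(p,r')=f(q,r')$, a contradiction.

Thus $I=\{i\}$, and we take $\alpha=h$ and $\beta=g$. Similarity is equation (1) together with its counterpart for rows. ∎

### 5.3 The Construction

Let $E=\{\pi_1,\dots,\pi_m\}$ be states of $D$ that satisfy a stratified precondition $\psi$. Choose some column variables and some row variables of $\psi$ as *seeds*, at least one of each and with distinct denotations. Write $z_u$ for the column seed with denotation $u$, and $z_v$ for the row seed with denotation $v$.

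The *closure* $\Phi$ is obtained from $\psi$ by treating each pair $(z_u,z_v)$ once. With $(u',v')=\Pi(u,v)$, add a new variable $t_{uv}$ and the atoms

$$at(t_{uv},z_u,z_v),\qquad goal(t_{uv},z_{u'},\_),\qquad goal(t_{uv},\_,z_{v'}).$$

If $z_{u'}$ or $z_{v'}$ does not yet exist, create it, and later treat its pairs as well.

The process ends because there are finitely many tuples. The precondition $\Phi$ is stratified, since the first atom of each new variable has exactly one solution in every legal state, given the earlier variables. It holds in each $\pi_i$, with $z_u=u_i$ and $z_v=v_i$.

**Lemma 6.** *Let $\sigma$ be a solution of $\Phi$ in a generic state $\pi$ whose side is at least that of every state in $E$. Suppose that the rectangle spanned by the values of the seeds is not a single cell fixed by $\pi$. Then $\pi$ is similar to some $\pi_i$, through bijections with $\sigma(z_u)=\alpha(u_i)$ and $\sigma(z_v)=\beta(v_i)$ for all $z_u,z_v$.*

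*Proof.* By the atoms of $\Phi$, the tuples $(\sigma(z_u),u)$ and $(\sigma(z_v),v)$ form a closed pair for $\pi,\pi_1,\dots,\pi_m$. There is one variable per denotation, so $\{1,\dots,m\}$ determines $0$. The projection on index $0$ is an invariant rectangle containing the rectangle of the seeds. It has at least two cells, so by (G1) it is the whole board. Apply Lemma 5. ∎

**Theorem 1.** *Let $E$ be a nonempty finite set of states in which $D$ allows the action $a$.*

1. *Some restriction of $D$ allows $a$ throughout $E$, and in no generic state whose side exceeds all sides in $E$.*
2. *If all states in $E$ have side $w$, some restriction of $D$ allows $a$ throughout $E$, and in no other generic state of side $w$.*

*Neither restriction uses negation.*

*Proof.* By symmetry, let $a=up$. For part 1, take the closure of its precondition with seeds $z_2,z_3,z_4$. Their values always span two cells. Similar states have the same side, so Lemma 6 gives the claim.

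For part 2, first add variables $col_w,\dots,col_1$, defined by $goal(z_1,col_w,\_)$ and $nextcol(col_p,col_{p+1})$. Add $row_w,\dots,row_1$ in the same way, and take the closure with these $2w$ seeds. In every state of side $w$, the variables $col_p$ and $row_p$ take the value $p$. The bijections in Lemma 6 are therefore identities, and $\pi=\pi_i$. ∎

## 6 Lower Bounds

### 6.1 Convergence

A deterministic learner *converges* on a domain if there is a finite set $T_0$ of its traces such that the learner returns an equivalent domain from every finite set of its traces that contains $T_0$.

**Theorem 2.** *For every finite set of traces of $D$ or $D^\circ$, SYNTH returns a domain that is not equivalent to the hidden one. For $D$, it allows no action in any generic state larger than the training boards. Moreover, for either encoding, no learner converges on all restrictions of the puzzle.*

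*Proof.* We first show that every finite set $T$ of traces is also generated by a restriction that is not equivalent to the puzzle. Enlarging $T$ if necessary, assume that $up$ occurs in it. For $D$, use Theorem 1(1) and Lemma 3.

For $D^\circ$, let $w$ bound the sides in $T$. When $up$ is allowed, row $z_4$ has no empty cell. Let $\gamma(p)$ be the goal column of the tile at $(p,z_4)$. Then $\gamma$ maps $X$ to itself, so on boards of side at most $w$,

$$\gamma^{w}(z_2)=\gamma^{w+w!}(z_2).$$

A stratified chain of atoms $at(t,z,z_4)$ and $goal(t,z',\_)$ expresses this equation, with the last atom reusing an earlier variable. The equation fails on a board of prime side greater than $w$ in which row $z_4$ holds the tiles of goal row $1$, shifted cyclically by one.

The claims about SYNTH now follow from Lemma 1, applying Theorem 1(1) to each action in the case of $D$.

Finally, suppose that a learner converges on the puzzle with the set $T$, and on the restriction just constructed with the set $T'$. Both domains generate $T\cup T'$, so the output on this set is equivalent to both. This is impossible. ∎

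This contradicts Theorem 2 of JGG. Their proof sketch relies on there being finitely many invalid preconditions to eliminate. That is true for a bounded number of variables, but SYNTH imposes no such bound.

### 6.2 Length of the Traces

Theorem 2 tests the learned model on larger boards. The next result concerns the training size itself.

**Theorem 3.** *Consider traces of $D$ of side $w$, and any action $a$.*

1. *SYNTH allows $a$ in a generic state of side $w$ if and only if the traces apply $a$ in that state.*
2. *A learner that is $\delta$-sound for the restrictions of $D$ has coverage at most $\delta+L/N!+O(1/w)$ after $L$ random steps.*
3. *A lookup table is $0$-sound, and has coverage at least $(1-1/w)(1-e^{-L/(4\cdot N!)})$ after $L$ random traces of one step each.*

*Proof.* Part 1 follows from (S2), Lemma 1 and Theorem 1(2).

For part 2, fix a generic state $\pi$. There is a restriction that forbids $a$ in $\pi$ and agrees with $D$ on every other state of side $w$. If $D$ forbids $a$ in $\pi$, take $D$ itself. Otherwise apply Theorem 1(2) to all the other states of side $w$ that allow $a$.

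By Lemma 2, the learned model allows $a$ in $\pi$ with probability at most $\delta$ plus the probability of a step from $\pi$. The latter probabilities sum to at most $L$ over all $\pi$. Average over the states, using Lemma 3 for those that are not generic.

For part 3, each trace shows a given allowed state-action pair with probability at least $1/(4\cdot N!)$. ∎

**Example: the $5\times5$ board.** By Lemma 3, SYNTH needs more than $0.3\cdot25!>4\cdot10^{24}$ steps on boards of this size to be correct on all $5\times5$ states of $D$. The encoding that JGG learn in 1,000 steps has no goal atoms and no blank tile.

### 6.3 Size of the Learned Domain

**Theorem 4.** *If traces of $D$ apply $a$ in $m$ generic states of side $w$, no two of them similar, then SYNTH creates at least $N^m$ implicit arguments for $a$.*

*Proof.* Take the closure from Theorem 1(1) for the whole sample. The denotations of its variables $z_u$ and $z_v$ form a closed pair. Let $(U,V)$ be its projection on the $m$ given states. By (G1), the projection on each single state is the whole board.

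Let state $i$ play the role of $\pi_0$. By Lemma 5, the indices $1,\dots,i-1$ do not determine it. Lemma 4 then gives $U_{\{1,\dots,i\}}=U_{\{1,\dots,i-1\}}\times X$, and likewise for $V$. Hence $U=X^m$ and $V=Y^m$.

Distinct cells hold distinct tiles, so the variables $t_{uv}$ have at least $N^m$ distinct denotations. By Lemma 1, SYNTH has a variable for each. ∎

If these $m$ states are the whole sample, there are only $(N+2w)^m$ possible denotations, so the base of the exponential is asymptotically optimal.

### 6.4 The Filter for Constant Expressions

The text of JGG mentions a filter that is absent from their pseudocode. It discards expressions that denote the same object throughout an instance. On $D$, the filter discards the blank tile, which the effects need, so SYNTH fails for a trivial reason. We therefore give the algorithm the blank tile as an explicit argument. Two suitable transitions are then enough to bring memorization back.

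**Theorem 5.** *Run SYNTH with the filter on traces from one instance of $D$ of side $w$, with the blank tile explicit. Suppose that the sample of $a$ has $m$ states. Suppose also that in two of them the moved tile is in its goal cell, and that these two cells share neither coordinate. Then the learned domain allows $a$ in at most $m(w!)^2+O(N!/w)$ states of side $w$, and in an $O(1/w')$ fraction of the states of any side $w'>w$.*

*Proof.* Let $a=up$, and take the closure with seeds $z_2,z_4$, the coordinates of the moved tile. Each of the two special states fixes this cell. In those states, therefore, every $z_u$ is its column, every $z_v$ is its row, and every $t_{uv}$ is the moved tile.

All these variables, as well as $z_3$ and $z_5$, take different values in the two states. None is filtered out, so the proof of Lemma 1 applies to this closure.

By Lemma 6, an allowed state of side $w'\ge w$ is not generic, or has its moved tile in its goal cell, or is similar to a sample state. The first case covers an $O(1/w')$ fraction of the states, and the second a fraction of at most $1/(w'^2-1)$. The third covers at most $m(w!)^2$ states, all of side $w$. ∎

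## 7 Hidden Domains of Polynomial Size

The restrictions in Theorem 1 can be very large, and they rely on every cell holding a tile. A learner might hope to escape them by assuming a small hidden domain, or by using $D^\circ$. An exponential lower bound survives both changes.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for both $D$ and $D^\circ$, for all sufficiently large $w$. If a learner is $\delta$-sound for the restrictions with at most $N^3$ implicit arguments per action, then after $L$ random steps the coverage of each action is at most*

$$\delta+2L\cdot2^{-cN}+O(1/w).$$

We construct, for almost every state, a short equation that is false in that state and true in nearly all others.

### 7.1 Merging Words

A *line* is a column or a row. For $j<w$, let $\ell[j]$ be the $j$-th cell of line $\ell$. This cell is never $(w,w)$, so it is the goal of a tile in both encodings.

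A *letter* is $(j,\mathsf c)$ or $(j,\mathsf r)$, with $j<w$. In a state $\pi$, it sends $\ell$ to the column or row, respectively, of $\pi^{-1}(\ell[j])$. Words act by applying their letters in order.

A *pair* consists of two distinct parallel lines. A word *merges* a pair if it sends both lines to the same line. Merged lines stay merged under further letters. An index $j$ is *unsafe* for a pair if $(j,\mathsf c)$ or $(j,\mathsf r)$ merges it, and *safe* otherwise.

**Definition 6.** A state is *spread* if each pair has at most $\sqrt w$ unsafe indices.

All but an $O(1/w)$ fraction of the states are spread. Indeed, reveal the positions of the tiles for a fixed pair, one index at a time. Each index is unsafe with conditional probability at most $2(w-1)/(N-2w)\le3/w$, for $w\ge4$. With $k=\lceil\sqrt w\rceil$, the failure probability is at most $2w^2\binom wk(3/w)^k\le2w^23^k/k!$.

We use the bounded differences inequality for permutations (Maurey 1979; McDiarmid 1989). If a function $W$ of a uniform permutation of $N$ elements changes by at most $b$ under any transposition, then

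$$\Pr[W\le\mathbb EW-t]\le\exp\bigl(-t^2/(2b^2N)\bigr)\quad\text{for }t\ge0.\tag{2}$$

**Lemma 7.** *There is $c>0$ such that, for all sufficiently large $w$ and every spread state $\pi$, some word of length $O(N^2\log N)$ does not merge columns $1$ and $2$ in $\pi$, but merges them in all but a $2^{-cN}$ fraction of the states.*

*Proof.* Fix $\pi$, and let $\pi'$ be a uniform state. A *configuration* consists of two pairs $(P,P')$. It is *stuck* if no word of length two merges $P'$ in $\pi'$ without merging $P$ in $\pi$. Put $\varepsilon=2^{-11}$. Call $\pi'$ *good* if some set $S$ of at most $\varepsilon w$ lines meets $P'$ in every stuck configuration.

**Step 1: $\pi'$ is good with probability $1-2^{-\Omega(N)}$.** Let $n=\lceil\varepsilon w/4\rceil$. Fix configurations $(P_i,P'_i)$, for $i\le n$, in which the $P'_i=(\ell_i,\ell'_i)$ are disjoint pairs of columns. We bound the probability that all of them are stuck.

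A *candidate* is a tuple $(i,j,k,p,q)$ such that $j\le w/2<k<w$, the columns $p,q$ are distinct, and the word $(j,\mathsf c)(k,\mathsf c)$ does not merge $P_i$ in $\pi$. Since $\pi$ is spread, there are $\Theta(w^5)$ candidates. Each involves four distinct tiles, with goals

$$\ell_i[j],\quad\ell'_i[j],\quad(p,k),\quad(q,k).$$

A candidate is a *witness* if, in $\pi'$, the first tile is in column $p$, the second is in column $q$, and the last two share a column. A witness shows that configuration $i$ is not stuck. Each candidate is a witness with probability $(1+o(1))w^{-3}$, so the expected number of witnesses is at least $c_1N$ for a constant $c_1>0$.

Now consider two distinct witnesses that share a tile. Since $j\le w/2<k$, this tile is among the first two in both witnesses, or among the last two in both. If they have the same $(i,j)$, they also have the same $(p,q)$. If not, their first two tiles are all distinct, they have the same $k$, and their sets $\{p,q\}$ intersect. This leaves three cases.

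| Case | Pairs of candidates | Probability that both are witnesses |
|---|---|---|
| Same $(i,j,p,q)$, different $k$ | $O(w^6)$ | $O(w^{-4})$ |
| Different $(i,j)$, same $k$, same $\{p,q\}$ | $O(w^7)$ | $O(w^{-5})$ |
| Different $(i,j)$, same $k$, one common column | $O(w^8)$ | $O(w^{-6})$ |

The expected number of overlapping pairs of witnesses is thus at most $c_2N$, for a constant $c_2$.

Let $W$ be the largest number of witnesses with pairwise disjoint tiles. Keep each witness independently with probability $\theta$, and then delete one from each overlapping pair that remains. This shows that $\mathbb EW\ge(\theta c_1-\theta^2c_2)N$, which is $\Omega(N)$ for a small constant $\theta$. A transposition changes $W$ by at most $2$. By (2), $\Pr[W=0]=2^{-\Omega(N)}$.

There are at most $(2w)^{4n}=2^{O(w\log w)}$ families of $n$ configurations, and rows are symmetric to columns. So with probability $1-2^{-\Omega(N)}$, no $n$ stuck configurations have disjoint, parallel pairs $P'$. In that case, choose for each orientation a maximal disjoint family of pairs $P'$ from stuck configurations. Together they contain at most $4(n-1)\le\varepsilon w$ lines, and these lines form the required set $S$.

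**Step 2: a random word merges the columns in a good state.** Build the word in phases, keeping track of the current image $P$ of columns $1,2$ in $\pi$. Let $\tau=\lceil\log\log w\rceil$, with logarithms in base 2. A phase has two parts.

1. Append $\tau$ letters. For each, choose the index uniformly among those safe for the current $P$ in $\pi$, and choose $\mathsf c$ or $\mathsf r$ by an independent fair coin.
2. Append a uniform word of length two among those that do not merge the current $P$ in $\pi$.

The word never merges the two columns in $\pi$, and its distribution does not depend on $\pi'$.

Fix a good $\pi'$, and condition on the history before a phase. Let $\ell_0,\dots,\ell_\tau$ be the successive images in $\pi'$ of one of the two columns during the first part. We bound their Shannon entropy $H$.

Given the past, the next index $j$ is uniform on at least $w/2$ values. The cell $e=\pi'^{-1}(\ell_t[j])$, together with the orientation of $\ell_t$, determines $(\ell_t,j)$. Hence

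$$H(e)\ge H(\ell_t,j)-1\ge H(\ell_t)+\log w-2.$$

The next line is the column or the row of $e$, according to an independent coin, so

$$H(\ell_{t+1})=1+\tfrac12H(\text{column of }e)+\tfrac12H(\text{row of }e)\ge1+\tfrac12H(e)\ge\tfrac12\bigl(H(\ell_t)+\log w\bigr).$$

It follows that $H(\ell_\tau)\ge(1-2^{-\tau})\log w\ge\log w-1$. On the other hand, with $\eta=\Pr[\ell_\tau\in S]$,

$$H(\ell_\tau)\le1+\eta\log(\varepsilon w)+(1-\eta)\log(2w)=\log w+2-12\eta.$$

Thus $\eta\le1/4$, and with probability at least $1/2$ the images of both columns lie outside $S$. They are then already merged, or the current configuration is not stuck. In the latter case, the second part merges them with probability at least $1/(2w)^2$.

Each phase therefore ends with the columns merged with conditional probability at least $1/(8N)$. After $8N^2$ phases, they remain unmerged with probability at most $e^{-N}$.

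Averaging over $\pi'$ and the word, some word fails on at most an $e^{-N}+2^{-\Omega(N)}$ fraction of the states. Its length is $8N^2(\tau+2)$. ∎

### 7.2 From Words to Preconditions

*Proof of Theorem 6.* Fix an action $a$ and a spread state $\pi$, and take the word from Lemma 7.

Add variables $col_p$, for $p<w$, to the precondition of $a$. Define the first by $nextcol(col_1,\_)\wedge\neg nextcol(\_,col_1)$, and the others by $nextcol(col_p,col_{p+1})$. Add variables $row_p$ in the same way.

To apply a letter with index $j$ to a variable $z$, introduce a tile variable $t$. Define it by $goal(t,z,row_j)$ if $z$ is a column, and by $goal(t,col_j,z)$ if $z$ is a row. Then define the image $z'$ by $at(t,z',\_)$ or $at(t,\_,z')$, according to the letter. Apply the whole word to $col_1$ and to $col_2$, using the same variable for the two final images.

In any legal state, each new variable has at most one value given the earlier ones. The result is therefore a restriction, and it has $O(N^2\log N)\le N^3$ implicit arguments for large $w$. On side $w$, the added literals hold exactly when the word merges columns $1$ and $2$. So the restriction forbids $a$ in $\pi$, and differs from the puzzle on a set $B$ of at most $2^{-cN}N!$ states.

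The state graph of the puzzle is undirected, with degrees between $2$ and $4$. By induction on time, a walk from a uniform state is at a state $s$ with probability at most $\deg(s)/(2\cdot N!)\le2/N!$. Some step is thus taken from $B$ with probability at most $2L\cdot2^{-cN}$. Apply Lemma 2 and average over $\pi$. The states that are not spread contribute $O(1/w)$. ∎

## 8 Conclusions

Stratification makes preconditions easy to evaluate, but it leaves them expressive enough to list the training states. On the puzzle with goal atoms and a blank tile, no learner that is sound for all stratified domains needs asymptotically fewer random steps than a lookup table. Removing the blank tile, or allowing only $N^3$ implicit arguments, still leaves a lower bound of $2^{\Omega(N)}$. This last bound is asymptotic and its constant is small. Whether it can be raised to $N!$ is open.

Positive results must therefore assume more or promise less. A bound on the number of implicit arguments that does not grow with the instance leaves finitely many preconditions, and our constructions do not apply. The bounds on trace length also do not apply to learners that give up soundness and prefer short models.
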